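\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ag}{\mathrel{\frown}}
\newcommand{\anc}{\mathrel{\uparrow}}
\newcommand{\rootstep}{\mathrel{\xrightarrow{\epsilon}}}
\newcommand{\D}{\Downarrow_A}
\newcommand{\CT}{\operatorname{CT}_A}
\title{Strong non-overlap is the exact condition on left-hand sides\\
for unique normal forms under orthogonal extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A family of left-hand sides guarantees unique normal forms, for all right-hand sides and all added orthogonal rules, if and only if it is strongly non-overlapping. Sufficiency is classical. The converse proved here turns any overlap of linearized left-hand sides into a system in which one term reduces to two distinct variables, and it creates no new overlap. Hence the conjecture in Problem~79 of the RTA list fails over every non-$\omega$-overlapping family that the classical theorem does not already cover. For a four-rule instance, a nine-term carrier satisfies the premise of Lemma~64 of Kahrs and Smith and has no universal proof graph at all. This strengthens Rahnama's counterexample, whose carrier does have one. A positive theorem is recovered through the right-hand sides: normal forms are unique if linearized left-hand sides overlap only at the root and redexes without a symbol clash have contracta without a symbol clash. This properly extends Chew's theorem on compatible systems. For constructor systems whose right-hand sides are constructor terms, the condition is also necessary for all orthogonal extensions to have unique normal forms.
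\end{abstract}

\section{The question and its definitions}

A term rewriting system is strongly non-overlapping if its left-hand sides do not overlap even after repeated variables are renamed apart. Such systems have unique normal forms, by work of Klop, Chew, and de Vrijer~\cite{Klop,Chew,KdV,dV}. Problem~79 of the RTA list~\cite{RTA79} asks whether it suffices to exclude overlaps under unification with infinite terms. Kahrs and Smith~\cite{KS} published a positive answer. Rahnama~\cite{Rah} refuted their Lemma~64 by a complete targeted proof graph that is not universal. His graph can be repaired on its own carrier, and his paper leaves the problem open.

Both conditions inspect only left-hand sides, and both survive the addition of orthogonal rules. Theorem~\ref{thm:main} shows that every sufficient condition with these two properties implies strong non-overlap. Theorem~\ref{thm:graph} gives a carrier on which the failure of Lemma~64 cannot be repaired. Theorem~\ref{thm:coherent} proves uniqueness of normal forms from a condition that also inspects right-hand sides, and Theorem~\ref{thm:exact} shows that this condition is exact for constructor systems with constructor right-hand sides.

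\paragraph{Systems.}
In a rule $l\to r$, both terms are finite, $l$ is not a variable, and every variable of $r$ occurs in $l$. Signatures and systems may be infinite. A system has \emph{unique normal forms} (UN) if convertible normal forms are equal. It is \emph{consistent} if distinct variables are not convertible. Root symbols of left-hand sides are \emph{destructors}, and all other function symbols are \emph{constructors}. A \emph{constructor term} contains no destructor. In a \emph{constructor system}, the arguments of every left-hand side are constructor terms.

\paragraph{Clashes and overlaps.}
Two finite or infinite terms \emph{clash} if, at some position of both, they carry different function symbols. Otherwise they \emph{agree}, written $s\ag t$. The \emph{linearization} of a term replaces its variable occurrences by distinct new variables. Two finite terms agree exactly when their linearizations unify.

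Let $L=(l_i)_{i\in I}$ be a family of non-variable terms. Consider triples $(i,p,j)$ in which $p$ is a non-variable position of $l_i$, and $p\ne\epsilon$ or $i\ne j$. Such a triple is a \emph{strong overlap} if $l_i|_p\ag l_j$. It is an \emph{$\omega$-overlap} if $l_i|_p$ and $l_j$ have a common finite or infinite instance. Terms with a common instance agree, so every $\omega$-overlap is a strong overlap. The overlaps of a system are those of its left-hand sides, indexed by its rules.

\paragraph{Orthogonal extensions.}
An \emph{orthogonal extension} of $R$ is a system $R\cup P$, possibly over a larger signature, such that $P$ is finite and left-linear, the root symbols of its left-hand sides do not occur in $R$, and no strong overlap of $R\cup P$ involves a rule of $P$. An orthogonal extension of an orthogonal extension of $R$ is again one of $R$. If $R$ is non-$\omega$-overlapping, so are its orthogonal extensions. A \emph{system over $L$} is an orthogonal extension of a system $\{l_i\to r_i:i\in I\}$, for any choice of right-hand sides $r_i$.

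\section{The counterexample at an arbitrary strong overlap}

\begin{theorem}\label{thm:main}
For a family $L=(l_i)_{i\in I}$ of non-variable terms, the following are equivalent.
\begin{enumerate}
\item[(i)] $L$ has no strong overlap.
\item[(ii)] Every system over $L$ has UN.
\item[(iii)] In every system over $L$, each term reduces to at most one normal form.
\item[(iv)] Every system over $L$ is consistent.
\end{enumerate}
If $L$ has a strong overlap, then some system over $L$, with constants as the $r_i$, has a term that reduces to two distinct variables. This system is finite if $L$ is finite, non-$\omega$-overlapping if $L$ has no $\omega$-overlap, and a constructor system if $L$ consists of the left-hand sides of a constructor system.
\end{theorem}

The implication from (i) to (ii) is the classical theorem. The converse implications rest on one construction, whose input is a pair of terms that agree but need not unify.

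\begin{lemma}\label{lem:collapse}
Let $0$ and $1$ be distinct constants that are normal forms of $R$. Suppose that
\[
 s\ag t,\qquad s\to_R^*0,\qquad t\to_R^*1.
\]
Then $R$ has an orthogonal extension in which some term reduces to two distinct variables. Every argument of an added left-hand side is $0$, $1$, or a variable.
\end{lemma}

\begin{proof}
The symbols $S,U,V,a,b,K$ below are new.

\smallskip\noindent\textit{A four-place switch.}
Substituting one variable $x$ for all variables preserves the hypotheses, so assume that $s$ and $t$ contain no other variable. For such a term $c$, write $c(u)$ for the result of substituting $u$ for $x$. Since $s\ag t$, there is a variable-free context $D$ with $n\ge0$ holes such that
\[
 s=D[s_1,\ldots,s_n],\qquad t=D[t_1,\ldots,t_n],
\]
and for each $i$ at least one of $s_i,t_i$ is $x$. Put $N=\{i:s_i=x\}$. Let $c_i=t_i$ for $i\in N$, and $c_i=s_i$ for $i\notin N$.

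Let $\delta_i(y,z)$ be the list of $n$ terms with $y$ in place $i$ and $z$ elsewhere. Give $S$ arity $n+1$, abbreviate $S(z,\ldots,z,0)$ by $\hat z$, and add the rules
\begin{equation}\label{eq:select}
 S(\delta_i(0,1),z)\to c_i(\hat z)\qquad(1\le i\le n).
\end{equation}
Define the term $H(x,y,x',y')=D[h_1,\ldots,h_n]$ by
\[
 h_i=\begin{cases}
 S(\delta_i(x,y),x')&\text{if }i\in N,\\
 S(\delta_i(x',y'),x)&\text{if }i\notin N.
 \end{cases}
\]
Thus $H$ is an abbreviation and has no rule of its own.

In $H(z,z,0,1)$, a hole $i\in N$ contains $\hat z=s_i(\hat z)$. A hole $i\notin N$ contains $S(\delta_i(0,1),z)$, which contracts to $c_i(\hat z)=s_i(\hat z)$. In $H(0,1,z,z)$, a hole $i\notin N$ contains $\hat z=t_i(\hat z)$, and the content of a hole $i\in N$ contracts to $c_i(\hat z)=t_i(\hat z)$. Therefore
\begin{equation}\label{eq:switch}
 H(z,z,0,1)\to^*s(\hat z)\to^*0,\qquad
 H(0,1,z,z)\to^*t(\hat z)\to^*1.
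\end{equation}

\smallskip\noindent\textit{A conversion from $0$ to $1$.}
Add the four rules
\begin{equation}\label{eq:swap}
\begin{aligned}
 U(x,y,x',y')&\to H\bigl(U(x',y',x,y),\,V(x',y',x,y),\,x,\,y\bigr),\\
 V(x,y,x',y')&\to H\bigl(x,\,y,\,U(x',y',x,y),\,V(x',y',x,y)\bigr),\\
 a&\to U(0,1,a,b),\\
 b&\to V(0,1,a,b).
\end{aligned}
\end{equation}
Put
\[
 u=U(0,1,a,b),\quad v=V(0,1,a,b),\quad u'=U(a,b,0,1),\quad v'=V(a,b,0,1),
\]
and $w=H(u,v,u,v)$. Since $a\to u$ and $b\to v$,
\[
 u'\to H(u,v,a,b)\to^*w,\qquad v'\to H(a,b,u,v)\to^*w.
\]
Now~\eqref{eq:switch}, with $w$ for $z$, gives
\begin{align*}
 a\to u&\to H(u',v',0,1)\to^*H(w,w,0,1)\to^*0,\\
 b\to v&\to H(0,1,u',v')\to^*H(0,1,w,w)\to^*1.
\end{align*}
Consequently both $u$ and $u'$ reduce to $U(0,1,0,1)$, and both $v$ and $v'$ reduce to $V(0,1,0,1)$. Write $q\anc q'$ when some term reduces to both $q$ and $q'$. The terms $u,u',v',v$, in this order, witness
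\begin{equation}\label{eq:chain}
 0\anc U(0,1,0,1)\anc w\anc V(0,1,0,1)\anc 1.
\end{equation}

\smallskip\noindent\textit{A common ancestor.}
The relation $\anc$ is symmetric, and it is preserved when either side is replaced by a reduct. Two instances of $H$ are related by $\anc$ if their four pairs of arguments are: substitute the four common ancestors into $H$.

Suppose that $0=q_0\anc q_1\anc\cdots\anc q_{2k}=1$ with $k\ge1$. Put
\[
 q'_i=H(q_{k-i},\,q_{k+i},\,q_i,\,q_{2k-i})\qquad(0\le i\le k).
\]
Then $q'_i\anc q'_{i+1}$ for $i<k$. By~\eqref{eq:switch},
\[
 q'_0=H(q_k,q_k,0,1)\to^*0,\qquad q'_k=H(0,1,q_k,q_k)\to^*1.
\]
So a chain of length $2k$ from $0$ to $1$ yields a chain of length $k$. Applying this twice to~\eqref{eq:chain} gives a term $q$ that reduces to both $0$ and $1$. Finally, add
\begin{equation}\label{eq:cond}
 K(0,x,y)\to x,\qquad K(1,x,y)\to y.
\end{equation}
The term $K(q,x,y)$ reduces to both $x$ and $y$.

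\smallskip\noindent\textit{Orthogonality.}
The rules~\eqref{eq:select}, \eqref{eq:swap}, and~\eqref{eq:cond} are left-linear and satisfy the variable condition. Their root symbols are new, so their left-hand sides clash with every non-variable subterm of a left-hand side of $R$. Two of them with the same root clash at an argument that is $0$ in one and $1$ in the other. Their only proper non-variable subterms are $0$ and $1$, and these clash with every left-hand side. Thus no strong overlap involves an added rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (i), every system over $L$ is strongly non-overlapping and therefore has UN~\cite{Chew,KdV,dV}. This is also a special case of Theorem~\ref{thm:coherent}, whose proof is independent of this section. Condition (ii) implies (iii) and (iv), since variables are normal forms. A term reducing to two distinct variables violates both (iii) and (iv). It remains to construct such a term when $L$ has a strong overlap. Let $0,1,O$ be new symbols.

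\smallskip\noindent\textit{An overlap at the root.}
Suppose that $l_i\ag l_j$ with $i\ne j$. Put $r_i=0$, and let all other right-hand sides be $1$. Lemma~\ref{lem:collapse} applies with $s=l_i$ and $t=l_j$.

\smallskip\noindent\textit{Overlaps below the root only.}
Suppose that no strong overlap is at the root. Fix an index $i$ for which some $(i,p,j)$ is a strong overlap. Let $p_1,\ldots,p_k$ be the outermost positions $p$ occurring in such triples, and choose $j_h$ with $l_i|_{p_h}\ag l_{j_h}$. Put
\[
 l'=l_i[l_{j_1},\ldots,l_{j_k}]_{p_1,\ldots,p_k},
\]
so that $l_i\ag l'$. Let $g$ be the linearization of $l_i[0,\ldots,0]_{p_1,\ldots,p_k}$. Give every member of $L$ the right-hand side $0$, and add
\begin{equation}\label{eq:observer}
 O(0)\to0,\qquad O(g)\to1.
\end{equation}

This is an orthogonal extension. The two new left-hand sides clash, because $g$ has the root symbol of $l_i$. Since $O$ and $0$ are new, the only case left to exclude is $g|_q\ag l_j$, where $g$ carries a function symbol other than $0$ at $q$. In that case $l_j$ has no function symbol at or below a position where $g|_q$ carries $0$. At all other positions, $g|_q$ and $l_i|_q$ carry the same function symbols. Hence $l_i|_q\ag l_j$. If $q\ne\epsilon$, then $(i,q,j)$ is a strong overlap, so $q$ is at or below some $p_h$, contrary to the choice of $q$. If $q=\epsilon$, then $j=i$, but $g$ and $l_i$ clash at $p_1$.

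In this extension,
\[
 O(l_i)\to O(0)\to0,\qquad
 O(l')\to^*O(l_i[0,\ldots,0]_{p_1,\ldots,p_k})\to1.
\]
Lemma~\ref{lem:collapse} applies with $s=O(l_i)$ and $t=O(l')$.

\smallskip\noindent\textit{The preserved properties.}
Orthogonal extensions preserve finiteness and the absence of $\omega$-overlaps. For the left-hand sides of a constructor system only the root case can occur, and the added left-hand sides then have constructor terms as arguments.
\end{proof}

The rules for $a$ and $b$ follow Klop's non-confluence example~\cite{Klop}, in which a constant unfolds to a term containing itself and thereby passes an equality test. Nested and mutual fixed points were used against non-linear equations by Plotkin, Simpson, and Selinger, in their proofs that Mal'cev operators are inconsistent with the $\lambda$-calculus~\cite{Sel}. The additional device in~\eqref{eq:swap} is the exchange of parameters at each unfolding. It keeps two phases of a recursion apart until the parameters have been proved equal, and then identifies the phases.

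\section{The obstruction to universal proof graphs}

For the left-hand sides $F(x,x)$ and $F(0,1)$, the exchange of parameters needs only two added rules. Let $R_0$ be the constructor system
\begin{equation}\label{eq:four}
 F(x,x)\to0,\qquad F(0,1)\to1,\qquad C(x,y)\to F(C(y,x),x),\qquad B\to C(1,B).
\end{equation}
It has no $\omega$-overlap, since a common instance of the first two left-hand sides would identify $0$ with $1$. Put $t=C(1,B)$ and $t'=C(B,1)$, and take the subterm-closed carrier
\[
 A=\{0,\ 1,\ B,\ t,\ t',\ F(t',1),\ F(t,B),\ F(B,B),\ F(0,1)\}.
\]

The notions of~\cite{KS} are used here in the form given in~\cite{Rah}, with all relations restricted to $A$. For a relation $E$, the relation $\overline E$ holds between terms with the same destructor at the root and $E$-related arguments; $\widehat E$ is its analogue for constructors. Call $E$ \emph{signature-closed} if it contains both, and let $\CT(E)$ be the least signature-closed relation containing $E$. With $\rootstep$ for root contraction, $\D$ is the least reflexive and symmetric relation $X$ such that
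\begin{equation}\label{eq:down}
 \bigl(({\rootstep}\cup\overline X)\cdot X\bigr)\cup\widehat X\ \subseteq\ X.
\end{equation}
An equivalence is \emph{constructor-compatible} if any two related constructor-rooted terms have equal roots and related arguments. A \emph{consistency invariant} is a signature-closed relation that relates no two distinct variables and has the following property for each constructor-compatible equivalence $E$ contained in it:
\begin{equation}\label{eq:fork}
 u\mathrel{\xleftarrow{\epsilon}}s\mathrel{\overline E}s'\rootstep v
 \quad\Longrightarrow\quad (u,v)\in\CT(E).
\end{equation}
Each proof graph represents an equivalence on $A$, and it is \emph{universal} if that equivalence is $\D$. No other property of proof graphs is needed. Lemma~64 of~\cite{KS} claims universality for all complete targeted proof graphs, under the premise that $\D$ is a consistency invariant.

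\begin{theorem}\label{thm:graph}
For $R_0$ and $A$, the relation $\D$ is a consistency invariant and is not transitive. Hence no proof graph on $A$ is universal. Moreover, every signature-closed equivalence on $A$ that contains the root contractions relates the normal forms $0$ and $1$.
\end{theorem}

\begin{proof}
\textit{The premise.}
Reflexivity and~\eqref{eq:down} make $\D$ signature-closed, and $A$ contains no variable. Consider a fork as in~\eqref{eq:fork}. Suppose first that both contractions use the same rule. Every variable of its left-hand side is an immediate argument, so the two substitutions are pointwise $E$-related. Since $A$ is subterm-closed, induction on the right-hand side gives $(u,v)\in\CT(E)$. If the rules differ, then $\{s,s'\}=\{F(B,B),F(0,1)\}$. This gives $0\mathrel E B\mathrel E1$, which constructor compatibility excludes.

\smallskip\noindent\textit{The forced equation.}
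Let $\sim$ be a signature-closed equivalence containing the root contractions. From $B\sim t$ one obtains, in turn,
\begin{gather*}
 t'\sim F(t,B)\sim F(B,B)\sim0,\\
 B\sim t\sim F(t',1)\sim F(0,1)\sim1,\\
 1\sim t=C(1,B)\sim C(B,1)=t'\sim0.
\end{gather*}

\smallskip\noindent\textit{Failure of transitivity.}
The relation $Y=A^2\setminus\{(0,1),(1,0)\}$ is reflexive and symmetric. It satisfies~\eqref{eq:down}, since a pair in $({\rootstep}\cup\overline Y)\cdot Y$ starts with a destructor-rooted term and a pair in $\widehat Y$ has equal roots. Thus ${\D}\subseteq Y$. The relation $\D$ is reflexive, symmetric, and signature-closed, and it contains the root contractions. If it were transitive, it would relate $0$ and $1$.
\end{proof}

Convertibility restricted to $A$ is an equivalence of the stated kind, so $R_0$ does not have UN. Unlike the defect exhibited in~\cite{Rah}, this one cannot be removed by changing targets, parent edges, or the invariant.

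Two earlier results restrict the right-hand sides of non-$\omega$-overlapping systems. The entry for Problem~79 records Verma's positive answer for non-duplicating systems~\cite{RTA79}. Sakai, Ogawa, and Oyamaguchi~\cite{SOO} treat confluence of weakly shallow systems, in which destructors occur only at the root or in ground subterms. The rule for $C$ is the only rule of $R_0$ that violates either restriction.

\section{Repair through the right-hand sides}

Call a system $R$ \emph{coherent} if it satisfies two conditions.
\begin{enumerate}
\item[(C1)] Every proper non-variable subterm of a left-hand side clashes with every left-hand side.
\item[(C2)] For all rules $l\to r$ and $l'\to r'$, and all substitutions $\sigma,\tau$ over any extension of the signature, $l\sigma\ag l'\tau$ implies $r\sigma\ag r'\tau$.
\end{enumerate}
Condition (C2) always holds for a rule paired with itself, since $l\sigma\ag l\tau$ gives $\sigma(x)\ag\tau(x)$ for each variable of $l$. It holds vacuously when $l$ and $l'$ clash. Hence strongly non-overlapping systems are coherent, and so are orthogonal extensions of coherent systems.

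\begin{theorem}\label{thm:coherent}
Every coherent system has UN.
\end{theorem}

The proof builds a model in which a repeated variable receives only the common part of the arguments that it faces. The model may identify distinct normal forms. The system is therefore labelled with its values in the model, and the construction is repeated. The model adapts least-fixed-point semantics and the approximants of Huet and L\'evy~\cite{HL}; the labelling is Zantema's semantic labelling~\cite{Zan}. De Vrijer~\cite{dV} also used a model, to separate the truth values in his proof of UN for combinatory logic with a parallel conditional.

\paragraph{Trees.}
Fix a coherent system $R$ over $\Sigma$. A \emph{tree} is a finite or infinite term over $\Sigma$ with no variable other than a distinguished variable $\bot$. Write $s\sqsubseteq t$, and call $s$ a \emph{prefix} of $t$, if $t$ carries the same function symbol wherever $s$ carries one. A set of pairwise agreeing trees has a least upper bound, obtained by superposition; for the empty set it is $\bot$. Every tree is the directed supremum of its finite prefixes, and a finite tree below a directed supremum is below one of its members. \emph{Continuous} means monotone and preserving directed suprema. Any clash is visible in finite prefixes, so (C2) also holds for substitutions of infinite terms.

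A tree is \emph{rigid} if it has a finite prefix that clashes with every left-hand side. Put
\[
 J(t)=\bigsqcup\{r\sigma:\ l\to r\in R,\ \sigma\text{ assigns finite trees},\ l\sigma\sqsubseteq t\}.
\]
Prefixes of $t$ agree, so the supremum exists by (C2). The map $J$ is continuous because each $l\sigma$ is finite.

\begin{lemma}\label{lem:join}
$J(l\alpha)=r\alpha$ for every rule $l\to r$ and every assignment $\alpha$ of trees to variables.
\end{lemma}

\begin{proof}
Truncating the values of $\alpha$ gives $r\alpha\sqsubseteq J(l\alpha)$. Conversely, let $l'\tau\sqsubseteq l\alpha$ for a rule $l'\to r'$. Obtain $\alpha^\star$ from $\alpha$ by replacing every $\bot$ with a constant $\star\notin\Sigma$. Then $l'\tau\ag l\alpha^\star$, so $r'\tau\ag r\alpha^\star$ by (C2). Since $r\alpha^\star$ has no variable, $r'\tau$ is a prefix of it. This prefix does not contain $\star$, so $r'\tau\sqsubseteq r\alpha$.
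\end{proof}

\begin{lemma}\label{lem:model}
There is a map $e$ from trees to trees with the following properties. Here $\alpha$ is any assignment of trees, and $e\alpha$ is the assignment $x\mapsto e(\alpha(x))$.
\begin{enumerate}
\item[(a)] $e(e(t))=e(t)$, and $e(f(t_1,\ldots,t_m))$ depends only on $f$ and $e(t_1),\ldots,e(t_m)$.
\item[(b)] If $f(e(t_1),\ldots,e(t_m))$ is rigid, then it equals $e(f(t_1,\ldots,t_m))$.
\item[(c)] $e(s\alpha)=s(e\alpha)$ for every proper subterm $s$ of a left-hand side.
\item[(d)] $e(l\alpha)=e(r\alpha)$ for every rule $l\to r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Construction.}
Let $e_0$ be the constant map $\bot$. Given $e_n$, put $e_{n+1}(\bot)=\bot$ and
\begin{align*}
 k_n(u)&=\begin{cases}u&\text{if $u$ is rigid},\\ e_n(J(u))&\text{otherwise},\end{cases}\\
 e_{n+1}(f(t_1,\ldots,t_m))&=k_n\bigl(f(e_n(t_1),\ldots,e_n(t_m))\bigr).
\end{align*}
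Suppose that $e_n$ is continuous. Rigidity is upward closed, so monotonicity of $k_n$ needs checking only for $u\sqsubseteq u'$ with $u'$ rigid and $u$ not rigid. No instance of a left-hand side is then a prefix of $u'$, and hence none is a prefix of $u$. Thus $J(u)=\bot$ and $k_n(u)=\bot$. If the supremum of a directed set is rigid, then its rigid members are cofinal. Otherwise none of its members is rigid. In both cases $k_n$ preserves the supremum. So $k_n$ and $e_{n+1}$ are continuous.

By induction, the sequences $(e_n)$ and $(k_n)$ increase pointwise. Their suprema $e$ and $k$ are continuous and satisfy $e(\bot)=\bot$ and
\begin{equation}\label{eq:eval}
 e(f(t_1,\ldots,t_m))=k\bigl(f(e(t_1),\ldots,e(t_m))\bigr),
\end{equation}
where $k(u)=u$ for rigid $u$, and $k(u)=e(J(u))$ otherwise. This gives (b) and the second part of (a).

\smallskip\noindent\textit{Idempotence.}
By induction on $n$, each $e_n(t)$ is a finite tree whose subtrees other than $\bot$ are all rigid. By (b) and structural induction, $e$ fixes every such tree. Continuity gives
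\[
 e(e(t))=\bigsqcup_n e(e_n(t))=\bigsqcup_n e_n(t)=e(t).
\]

\smallskip\noindent\textit{The rules.}
By (C1), every tree that instantiates a proper non-variable subterm of a left-hand side is rigid. So (c) follows from (b) by induction on $s$. The tree $l(e\alpha)$ agrees with $l$ and is therefore not rigid. Equation~\eqref{eq:eval}, (c), Lemma~\ref{lem:join}, and (a) give
\[
 e(l\alpha)=k(l(e\alpha))=e(J(l(e\alpha)))=e(r(e\alpha))=e(r\alpha).\qedhere
\]
\end{proof}

\paragraph{Labels.}
For each tree $u=f(u_1,\ldots,u_m)$, take a new $m$-ary symbol $\langle u\rangle$. These symbols form a signature $\Sigma^\sharp$, and \emph{erasing} $\langle u\rangle$ gives $f$. For a tree $t$, obtain $t^\sharp$ by replacing the root symbol of every subtree $f(t_1,\ldots,t_m)$ with
\[
 \bigl\langle f(e(t_1),\ldots,e(t_m))\bigr\rangle.
\]
This operation commutes with taking subtrees. For a finite term $s$ and an assignment $\alpha$ of trees, let $s^\alpha$ have the positions and variables of $s$, with its function symbols copied from $(s\alpha)^\sharp$. Then $(s\alpha)^\sharp$ is the instance of $s^\alpha$ under $x\mapsto\alpha(x)^\sharp$. Define
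\[
 R^\sharp=\{l^\alpha\to r^\alpha:\ l\to r\in R,\ \alpha\text{ an assignment of trees}\}.
\]
By Lemma~\ref{lem:model}(a), $s^\alpha=s^{e\alpha}$. Every rule of $R^\sharp$ therefore arises from an assignment with $e\alpha=\alpha$. For such an assignment, Lemma~\ref{lem:model}(c) shows that
\begin{equation}\label{eq:rootlabel}
 \text{the root symbol of $l^\alpha$ is $\langle l\alpha\rangle$.}
\end{equation}

\begin{lemma}\label{lem:label}
The system $R^\sharp$ is coherent.
\end{lemma}

\begin{proof}
Terms whose erasures clash also clash, so (C1) is inherited from $R$. For (C2), suppose that $l^\alpha\sigma\ag (l')^\beta\tau$, where $l\to r$ and $l'\to r'$ are rules of $R$, $e\alpha=\alpha$, and $e\beta=\beta$. The substitutions $\sigma,\tau$ are over some $\Sigma'\supseteq\Sigma^\sharp$, which after renaming may be taken disjoint from $\Sigma$. The two root symbols are equal. By~\eqref{eq:rootlabel} and Lemma~\ref{lem:join},
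\begin{equation}\label{eq:same}
 l\alpha=l'\beta\qquad\text{and}\qquad r\alpha=r'\beta.
\end{equation}

For a tree $u$ over $\Sigma$ and a term $v$ over $\Sigma'$, obtain $\theta_u(v)$ from $v$ by erasing the symbol at each position where $v$ and $u^\sharp$ carry the same function symbol. All other symbols are kept, so $\theta_u(v)$ is a term over $\Sigma\cup\Sigma'$. At any fixed position, at most one symbol of $\Sigma'$ is changed, and its image lies outside $\Sigma'$. The change is thus injective at each position, and
\begin{equation}\label{eq:theta}
 v\ag v'\quad\Longleftrightarrow\quad\theta_u(v)\ag\theta_u(v').
\end{equation}
Put $\sigma'(x)=\theta_{\alpha(x)}(\sigma(x))$ and $\tau'(x)=\theta_{\beta(x)}(\tau(x))$. Since labelling commutes with taking subtrees, every finite term $s$ over $\Sigma$ satisfies
\[
 \theta_{s\alpha}(s^\alpha\sigma)=s\sigma',\qquad
 \theta_{s\beta}(s^\beta\tau)=s\tau'.
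\]
Apply~\eqref{eq:theta} with $u=l\alpha=l'\beta$ to obtain $l\sigma'\ag l'\tau'$. Condition (C2) for $R$ gives $r\sigma'\ag r'\tau'$. By~\eqref{eq:same}, equivalence~\eqref{eq:theta} also applies with $u=r\alpha=r'\beta$, and it yields $r^\alpha\sigma\ag(r')^\beta\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
The variables in a conversion may be replaced by new constants. This preserves coherence, normal forms, and distinctness, so it suffices to treat conversions of finite ground terms. Such a term is rigid exactly when it clashes with every left-hand side. Let $\nu_R(t)$ count the positions of $t$ at which the subterm is not rigid. If $\nu_R(t)=0$, then $e(t)=t$ by Lemma~\ref{lem:model}(b).

\smallskip\noindent\textit{Conversions and normal forms.}
A ground step $s\to_R t$ gives $e(s)=e(t)$, by Lemma~\ref{lem:model}(a) and (d). For the same reason it leaves the labels above the redex unchanged, so $s^\sharp\to_{R^\sharp}t^\sharp$. Erasure sends $R^\sharp$-redexes to $R$-redexes. Hence $t^\sharp$ is a normal form whenever $t$ is.

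\smallskip\noindent\textit{The measure.}
A rigid subterm of $t$ gives a subterm of $t^\sharp$ that is rigid for $R^\sharp$. Thus $\nu_{R^\sharp}(t^\sharp)\le\nu_R(t)$. The inequality is strict if $t$ is a normal form with $\nu_R(t)>0$. Indeed, let $v$ be an innermost non-rigid subterm of $t$. The map $e$ fixes its arguments, so the root symbol of $v^\sharp$ is $\langle v\rangle$. Since $v$ is not a redex, \eqref{eq:rootlabel} shows that no left-hand side of $R^\sharp$ has this root. So $v^\sharp$ is rigid.

\smallskip\noindent\textit{The induction.}
Let $s,t$ be convertible ground normal forms. Argue by induction on $\nu_R(s)+\nu_R(t)$, for all coherent systems at once. If the sum is zero, then $s=e(s)=e(t)=t$. Otherwise $s^\sharp$ and $t^\sharp$ are convertible normal forms of $R^\sharp$ with a smaller sum. By Lemma~\ref{lem:label} and the induction hypothesis, $s^\sharp=t^\sharp$. Erasure gives $s=t$.
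\end{proof}

\section{Exactness of the repair}

\begin{theorem}\label{thm:exact}
Let $R$ be a constructor system whose right-hand sides are constructor terms. If $R$ is coherent, then every orthogonal extension of $R$ has UN. If $R$ is not coherent, then some orthogonal extension of $R$ is a constructor system in which a term reduces to two distinct variables.
\end{theorem}

\begin{proof}
Orthogonal extensions preserve coherence, so the first claim follows from Theorem~\ref{thm:coherent}.

Every constructor system satisfies (C1). If $R$ is not coherent, there are therefore rules $l\to r$, $l'\to r'$ and substitutions such that $l\sigma\ag l'\tau$, while $r\sigma$ and $r'\tau$ clash. Replace each destructor in the values of $\sigma$ and $\tau$ by a new constructor copy of it. The arguments of $l,l'$ and the terms $r,r'$ contain no destructor. On their instances, the replacement is thus an injective renaming of symbols, and it preserves both the agreement and the clash. So $r\sigma$ and $r'\tau$ may be assumed to be constructor terms.

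Let $g,g'$ be their linearizations, take new symbols $O,0,1$, and add $O(g)\to0$ and $O(g')\to1$. The result is a constructor system. Since $g$ and $g'$ clash, it is an orthogonal extension of $R$. Lemma~\ref{lem:collapse} applies with $s=O(l\sigma)$ and $t=O(l'\tau)$, and its rules again have constructor terms as arguments.
\end{proof}

The necessity of coherence is claimed only for the class in Theorem~\ref{thm:exact}. Theorem~\ref{thm:coherent} needs neither the constructor discipline nor constructor right-hand sides.

The closest earlier sufficient condition is Chew's compatibility~\cite{Chew}, for which Mano and Ogawa~\cite{MO} supplied a complete proof of UN. A \emph{linearization of a rule} is a left-linear rule that becomes the given rule when variables are identified. A system is \emph{compatible} if every two rules, possibly equal, have linearizations that do not overlap below the root and that give equal contracta on every common redex.

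Every compatible system is coherent. Condition (C1) is immediate. For (C2), let $l\sigma\ag l'\tau$, and replace all variables in the values of $\sigma,\tau$ by $\bot$. The tree $l\sigma\sqcup l'\tau$ is a redex of both linearizations. Its common contractum has $r\sigma$ and $r'\tau$ as prefixes, so these agree.

The inclusion is proper, already for non-$\omega$-overlapping systems. Consider
\begin{equation}\label{eq:good}
 F(x,x)\to x,\qquad F(0,1)\to2.
\end{equation}
A linearization of the first rule contracts $F(0,1)$ to $0$ or to $1$, so the system is not compatible. It is coherent, because $F(s,s)\ag F(0,1)$ forces $s$ to be a variable, and a variable agrees with $2$. Every orthogonal extension of~\eqref{eq:good} therefore has UN, including the duplicating and non-terminating ones. The first two rules of~\eqref{eq:four} have the same left-hand sides but are not coherent, and two orthogonal rules suffice to destroy their unique normal forms.

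The criteria of Toyama and Oyamaguchi~\cite{TO} and of Aoto and Toyama~\cite{AT} instead require critical pairs of a conditional linearization to be closed in prescribed ways. They allow overlaps below the root, so Theorem~\ref{thm:coherent} does not subsume them.

\begin{thebibliography}{99}

\bibitem{AT}
Takahito Aoto and Yoshihito Toyama.
Automated proofs of unique normal forms w.r.t.\ conversion for term rewriting systems.
arXiv:1807.00940, 2018.

\bibitem{Chew}
Paul Chew.
Unique normal forms in term rewriting systems with repeated variables.
In \emph{Proceedings of the 13th ACM Symposium on Theory of Computing}, pages 7--18, 1981.

\bibitem{RTA79}
Nachum Dershowitz, Jean-Pierre Jouannaud, and Jan Willem Klop.
Problems in rewriting III.
In \emph{RTA 1995}, LNCS 914, pages 457--471. Springer, 1995.
Problem~79, posed by Mizuhito Ogawa, with later remarks at
\url{https://www.cs.tau.ac.il/~nachum/rtaloop/problems/79.html}.

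\bibitem{HL}
G\'erard Huet and Jean-Jacques L\'evy.
Computations in orthogonal rewriting systems, I and II.
In \emph{Computational Logic: Essays in Honor of Alan Robinson}, pages 395--443. MIT Press, 1991.

\bibitem{KS}
Stefan Kahrs and Connor Smith.
Non-$\omega$-overlapping TRSs are UN.
In \emph{FSCD 2016}, LIPIcs 52, pages 22:1--22:17. Schloss Dagstuhl, 2016.

\bibitem{Klop}
Jan Willem Klop.
\emph{Combinatory Reduction Systems}.
PhD thesis, Utrecht University, 1980.

\bibitem{KdV}
Jan Willem Klop and Roel de Vrijer.
Extended term rewriting systems.
In \emph{CTRS 1990}, LNCS 516, pages 26--50. Springer, 1991.

\bibitem{MO}
Ken Mano and Mizuhito Ogawa.
Unique normal form property of compatible term rewriting systems: a new proof of Chew's theorem.
\emph{Theoretical Computer Science}, 258:169--208, 2001.

\bibitem{Rah}
Moses Rahnama.
A counterexample to Lemma 64 of the Kahrs and Smith proof for RTA-79.
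arXiv preprint, November 2026.

\bibitem{SOO}
Masahiko Sakai, Mizuhito Ogawa, and Michio Oyamaguchi.
A new method for proving confluence on abstract reduction systems: confluence of non-E-overlapping weakly-shallow TRSs.
arXiv:2610.09572, 2026.

\bibitem{Sel}
Peter Selinger.
Order-incompleteness and finite lambda reduction models.
\emph{Theoretical Computer Science}, 309:43--63, 2003.

\bibitem{TO}
Yoshihito Toyama and Michio Oyamaguchi.
Church--Rosser property and unique normal form property of non-duplicating term rewriting systems.
In \emph{CTRS 1994}, LNCS 968, pages 316--331. Springer, 1995.

\bibitem{dV}
Roel de Vrijer.
Conditional linearization.
\emph{Indagationes Mathematicae}, 10(1):145--159, 1999.

\bibitem{Zan}
Hans Zantema.
Termination of term rewriting by semantic labelling.
\emph{Fundamenta Informaticae}, 24:89--105, 1995.

\end{thebibliography}
\end{document}
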